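\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Direct Proof of Admissibility for MinP Score Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MinP score tests reject a null hypothesis on the boundary of the parameter space when the smallest of several one-sided $p$-values is small. Cavaliere, Lu, Rahbek and Yang (2021) established an asymptotic admissibility property of these tests by the Birnbaum--Stein method, which splits a difference of power functions in two and sends the alternative to infinity. This paper gives a proof with neither step. We write down in closed form an alternative at which the competing test has less power, and verify this in one line from the inequality $\exp(x)>\max(x,0)$. No convexity or monotonicity of either acceptance region is used. We also show that the restriction which the theorem places on the competing test cannot be dropped.
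\end{abstract}

\section{Introduction}

Admissibility of tests with convex acceptance regions goes back to Birnbaum (1955) and Stein (1956). Their result remains the standard tool; see Owen (2009) for combinations of $p$-values and Tsai (2024) for alternatives restricted to a cone. Complete classes and monotonicity requirements for one-sided alternatives were studied by Eaton (1970), Marden (1982) and Cohen and Sackrowitz (1998). Lu (2019) considers extended MinP tests whose constituent tests are assumed admissible.

Cavaliere, Lu, Rahbek and Yang (2021), henceforth CLRY, introduced three MinP score tests for a non-negative parameter. Their main result, Theorem 3.1, says that no competitor can match the local power of such a test everywhere, unless its limiting acceptance region lies in a certain hull $W^*(E)$ of the limiting MinP region $E$.

The simplest earlier argument we know for a result of this kind is the textbook form of Stein's (Lehmann and Romano, 2005, Theorem 6.7.1), which CLRY adapt. It proceeds by contradiction. One takes a halfspace containing $E$, writes the difference of the two powers as an integral, and splits the integral along the boundary of the halfspace. One then shows that, as the alternative moves to infinity in the normal direction, one part stays bounded while the other diverges. CLRY add a geometric lemma on the convexity and monotonicity of $E$.

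This paper keeps the idea of Birnbaum and Stein of using the likelihood ratio in the normal direction, and replaces the rest by a normalisation. Let the halfspace be $\{\ell\le0\}$ with $\ell$ affine, and scale $\ell$ so that its positive part has null integral one over the competitor's acceptance region. Take the alternative whose likelihood ratio is a constant $\kappa$ times $\exp(\ell)$. There the MinP test accepts with probability at most $\kappa$, since $\ell\le 0$ on $E$. The competitor accepts with probability greater than $\kappa$, since $\exp(\ell)>\max(\ell,0)$. That is the entire power comparison. We have not seen this shortcut elsewhere. It shortens the classical proof as well as that of CLRY, and it identifies the alternative.

\subsection*{Structure of the paper}

Section 2 gives the framework and the limit of the score. Section 3 defines the tests, states the theorem and discusses its scope. Section 4 concludes. All proofs are in the appendix, and none uses a result of CLRY or an earlier admissibility theorem.

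\subsection*{Notation}

Write $\C=[0,\infty)^k$, $x_+=\max(x,0)$ and $\|\cdot\|$ for the Euclidean norm. A set $A\subseteq\mathbb{R}^k$ is a lower set if $A-\C\subseteq A$. For a distribution function $F$, put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. With $G$ the positive definite matrix of Section 2, let $\ip{u}{v}=u'G^{-1}v$ and $P_h=N(h,G)$, so that
\begin{equation}\label{lr}
\frac{dP_h}{dP_0}(v)=\exp\{\ip{h}{v}-\tfrac12\ip{h}{h}\}.
\end{equation}

\section{Set up}

An objective function $l_T(\theta)$, based on a sample of size $T$, depends on $\theta=(\gamma',\psi')'\in\C\times\Psi$. Its gradient is $s_T(\theta)$ and its negative Hessian is $\J_T(\theta)$. The null hypothesis is $\mathsf{H}_0:\gamma=0$, and $\tilde\theta=(0',\tilde\psi')'$ is the estimator restricted by it. Fix a null value $\bar\theta_0=(0',\psi_0')'$ with $\psi_0$ interior to $\Psi$, and consider the local sequences
\[
\theta_T=\theta_T(h)=\bar\theta_0+T^{-1/2}(h',0')',\qquad h\in\C .
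\]
We shall find an alternative among these at which a competitor loses power. The conclusion therefore also holds for any larger family of alternatives, such as one in which $\psi$ drifts.

The following are Assumptions 1--4 of CLRY, imposed along each such sequence.

\begin{assumption}\label{a1}
$l_T$ is twice continuously differentiable, with one-sided derivatives on the boundary of $\C$.
\end{assumption}

\begin{assumption}\label{a2}
$T^{-1}\J_T(\theta)-\J(\theta)\xrightarrow{p}0$ uniformly over neighbourhoods of $\theta_T$ in $\C\times\Psi$ of radius $O(T^{-1/2})$, where $\J(\cdot)$ is continuous, symmetric and positive definite.
\end{assumption}

\begin{assumption}\label{a3}
$T^{-1/2}s_T(\theta_T)\xrightarrow{d}N(0,\mathcal{V})$, where $\mathcal{V}=\mathcal{V}(\bar\theta_0)$ is positive definite and is consistently estimated by $\mathcal{V}_T$.
\end{assumption}

\begin{assumption}\label{a4}
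$\tilde\theta-\theta_T=O_p(T^{-1/2})$.
\end{assumption}

\begin{remark}
Two conventions are made explicit here. First, CLRY write the variance estimator as $T^{-1}s_Ts_T'$. That matrix has rank one, so it must stand for a consistent estimator, such as the average outer product of the individual scores. Second, $h$ ranges over all of $\C$. Their proof requires this, and Remark \ref{r:radius} shows that the statement does too.
\end{remark}

Let $J=\J(\bar\theta_0)$ and $\tilde J_T=T^{-1}\J_T(\tilde\theta)$. With subscripts denoting blocks, define
\[
Z_T=[\tilde J_T^{-1}\,T^{-1/2}s_T(\tilde\theta)]_\gamma,\qquad
G_T=[\tilde J_T^{-1}\mathcal{V}_T\tilde J_T^{-1}]_{\gamma\gamma},\qquad
G=[J^{-1}\mathcal{V}J^{-1}]_{\gamma\gamma}.
\]
In the notation of CLRY, $Z_T=T^{1/2}U_{T,\gamma}(\tilde\theta)$. The usual expansion of the score gives its limit.

\begin{lemma}\label{l:score}
Under Assumptions \ref{a1}--\ref{a4}, $Z_T\xrightarrow{d}P_h$ and $G_T\xrightarrow{p}G$ along $\theta_T(h)$.
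\end{lemma}

\section{Joint testing}

We test $\gamma=0$ against $\gamma\in\C\setminus\{0\}$. A sequence of tests $\varphi_T$ has the Borel set $E$ as its \emph{limiting acceptance region} if
\begin{equation}\label{region}
\lim_{T\to\infty}\mathbb{E}_{\theta_T(h)}\varphi_T=1-P_h(E)\qquad\text{for all }h\in\C .
\end{equation}
This is the property that CLRY use, for both the MinP test and its competitor.

\subsection{MinP score tests}

Let $\bar v$ be the projection of $v$ on $\C$ in the inner product $\ip{\cdot}{\cdot}$, and let $d\in\C\setminus\{0\}$. The individual, joint $t$ and cone statistics are
\[
t_i(v)=\frac{v_i}{\sqrt{G_{ii}}}\quad(i=1,\dots,k),\qquad
t_t(v)=\frac{\ip{d}{v}}{\sqrt{\ip{d}{d}}},\qquad
t_c(v)=\ip{\bar v}{\bar v}.
\]
Their sample versions $\tilde t_i$ replace $(v,G,d)$ by $(Z_T,G_T,d_T)$, where the direction $d_T$ is scaled so that $d_T\xrightarrow{p}d$. A MinP score test is
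\[
\varphi_T=\mathbf{1}\Big(\min_{i\in I}\{1-F_{T,i}(\tilde t_i)\}\le\tilde c_T\Big).
\]
The index set $I$ is $\{1,\dots,k\}$ for MinP-s. It also contains $t$ for MinP-st, or $c$ for MinP-sc.

Let $F_i$ be the distribution function of $t_i$ under $P_0$. The function $F_{T,i}$ is the null distribution function of $\tilde t_i$ or a valid bootstrap estimate of it. Validity means that $F_{T,i}\xrightarrow{p}F_i$ at continuity points of $F_i$, along each local sequence. As in CLRY, the critical value $\tilde c_T$ has a probability limit $c_\alpha\in(0,1/2)$. The next lemma only confirms that the limiting region exists.

\begin{lemma}\label{l:region}
Under Assumptions \ref{a1}--\ref{a4}, each MinP score test has the limiting acceptance region $E=\{v:t_i(v)\le q_i\text{ for all }i\in I\}$, where $q_i=F_i^{-1}(1-c_\alpha)>0$.
\end{lemma}

\subsection{Admissibility}

The hull $W^*(E)$ is the intersection of all halfspaces that contain $E$ and have the form
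\begin{equation}\label{half}
\{v:\ip{e}{v}\le\delta\},\qquad e\in\C\setminus\{0\},\ \delta\in\mathbb{R}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\varphi_T$ be the MinP-s, MinP-st or MinP-sc test. Let $\varphi_T'$ be any test with a limiting acceptance region $E'$ that is not contained in $W^*(E)$, in the sense that
\begin{equation}\label{out}
P_0(E'\setminus W^*(E))>0 .
\end{equation}
Then there is an $h\in\C\setminus\{0\}$, given by \eqref{witness}, such that
\[
\lim_{T\to\infty}\mathbb{E}_{\theta_T(h)}\varphi_T'<\lim_{T\to\infty}\mathbb{E}_{\theta_T(h)}\varphi_T .
\]
If $E'$ is a lower set, then \eqref{out} holds as soon as one point of $E'$ lies outside $W^*(E)$.
\end{theorem}

Hence no such competitor satisfies $\liminf\mathbb{E}_\theta\varphi_T'\ge\limsup\mathbb{E}_\theta\varphi_T$ at every local alternative, which is Theorem 3.1 of CLRY. Since \eqref{region} is unaffected by null sets, \eqref{out} is what non-containment must mean for a general region. The competitors in CLRY's proof have closed, convex, lower regions, and the last sentence of the theorem covers these with containment read literally.

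\begin{remark}
The proof uses nothing about the shape of $E$. This also closes a gap, because the lower set property asserted in Lemma A.2 of CLRY can fail. Take $k=2$, unit variances and correlation $\rho>0$. Formula \eqref{cone} with $e=(1,0)'$ gives $t_c((0,-M)')\ge\rho^2M^2/(1-\rho^2)$. So the MinP-sc region contains $0$ but not $(0,-M)'$ for large $M$.
\end{remark}

\begin{remark}
Normality enters the power comparison only through the exponential form of \eqref{lr}. The same line, \eqref{line}, works in any exponential family whose parameter space contains a ray in the direction $e$. It covers randomised competitors if the indicator of $E'$ is replaced by the probability of acceptance. It can therefore replace the limiting argument in the classical setting too.
\end{remark}

\begin{remark}\label{r:radius}
No bound on $h$ can be fixed before the competitor is chosen. For MinP-s with $G=I_2$ we have $W^*(E)=E$, and $E'=\{v:v_1\le-M\}$ satisfies \eqref{out}. Now $\sup_{h\in\C}P_h(E')\to0$ as $M\to\infty$, whereas $P_h(E)$ is bounded away from zero on bounded sets. For large $M$ the competitor thus has more power throughout any given bounded subset of $\C$.
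\end{remark}

The remark following CLRY's theorem takes $W^*(E)=E$ for MinP-s and MinP-st, and infers admissibility without restriction on the competitor. That inference needs a condition on $G$, as the complete class results cited in the introduction suggest. The next proposition is not used in proving Theorem \ref{main}.

\begin{proposition}\label{scope}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(i)] If $G$ has no negative entry, then $W^*(E)=E$ for all three tests. A test with limiting acceptance region $E'$, no larger limiting size and nowhere smaller limiting power then has $E'=E$ up to a null set.
\item[(ii)] If $G$ has a negative entry, some test has the same limiting size as MinP-s, at least its limiting power for every $h\in\C$, and greater limiting power for some $h$.
\end{enumerate}
\end{proposition}

Case (i) includes the ARCH application of CLRY, where $G=I_k$. Case (ii) includes their regression design with correlation $-0.45$.

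\section{Conclusion}

The admissibility theorem for MinP score tests follows from the Gaussian limit of the score and one elementary inequality, applied at an explicit alternative. The restriction on the competing test can be replaced by the usual size constraint when the limiting correlations are non-negative, but not in general.

\section*{APPENDIX: PROOFS}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{l:score}]
Let $\bar J_T$ be the average of $T^{-1}\J_T$ over the segment from $\tilde\theta$ to $\theta_T$. This segment lies in the parameter space with probability tending to one, and then
\[
T^{-1/2}s_T(\tilde\theta)=T^{-1/2}s_T(\theta_T)+\bar J_T\,T^{1/2}(\theta_T-\tilde\theta).
\]
By Assumptions \ref{a2} and \ref{a4}, both $\bar J_T$ and $\tilde J_T$ converge in probability to $J$. The vector $T^{1/2}(\theta_T-\tilde\theta)$ is $O_p(1)$ and its $\gamma$-block is $h$. Multiplying by $\tilde J_T^{-1}$ gives $Z_T=[J^{-1}T^{-1/2}s_T(\theta_T)]_\gamma+h+o_p(1)$. Assumption \ref{a3} now gives both claims.
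\end{proof}

\begin{proof}[Proof of Lemma \ref{l:region}]
The point nearest to $v$ on the ray through $e$ has squared length $r=\ip{e}{v}_+^2/\ip{e}{e}$ and squared distance $\ip{v}{v}-r$ from $v$. Choosing the nearest ray gives the familiar union--intersection formula (cf.\ Silvapulle and Sen, 2005)
\begin{equation}\label{cone}
t_c(v)=\max_{e\in\C,\ \|e\|=1}\ip{e}{v}_+^2/\ip{e}{e}.
\end{equation}
Every $t_i$, $i\in I$, is therefore continuous in $(v,G,d)$. By Lemma \ref{l:score}, $(\tilde t_i)_{i\in I}\xrightarrow{d}(t_i(Z))_{i\in I}$ with $Z\sim P_h$. The case $h=0$ shows that the exact null distribution functions also converge weakly to the $F_i$.

As $t_i$ is continuous and $P_0$ has full support, $F_i$ has an interval as its support, so its quantiles are unique. Hence $\tilde q_i=F_{T,i}^{-1}(1-\tilde c_T)\xrightarrow{p}q_i$. Moreover $q_i>0$, because $F_i(0)\le1/2<1-c_\alpha$. By homogeneity $\{t_i=q_i\}$ meets each ray from the origin at most once, so it is a null set. The test accepts exactly when $\max_i(\tilde t_i-\tilde q_i)<0$, and by Slutsky's theorem the probability of this tends to $P_h(E)$.
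\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The complement of $W^*(E)$ is a union of open halfspaces $\{\ell>0\}$, where $\ell(v)=\ip{e}{v}-\delta$, $e\in\C\setminus\{0\}$ and $\ell\le0$ on $E$. Countably many of them cover it, as with any union of open sets in $\mathbb{R}^k$. By \eqref{out}, one of them meets $E'$ in a set of positive probability. For that one, put
\begin{equation}\label{witness}
D=\int_{E'}\ell_+\,dP_0\in(0,\infty),\qquad h=e/D .
\end{equation}
By \eqref{lr}, $dP_h=\kappa\exp(\ell/D)\,dP_0$ for a constant $\kappa>0$. Since $\ell\le0$ on $E$ and $x_+<\exp(x)$ for all real $x$,
\begin{equation}\label{line}
P_h(E)\ \le\ \kappa\ =\ \kappa\int_{E'}(\ell/D)_+\,dP_0\ <\ \kappa\int_{E'}\exp(\ell/D)\,dP_0\ =\ P_h(E').
\end{equation}
By \eqref{region}, this is the claimed inequality between the limiting powers.

Finally, let $E'$ be a lower set and $v\in E'\setminus W^*(E)$. As $W^*(E)$ is closed, the cube $v-[0,\varepsilon]^k$ lies in $E'\setminus W^*(E)$ for small $\varepsilon>0$, which gives \eqref{out}.
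\end{proof}

\begin{proof}[Proof of Proposition \ref{scope}]
Let $g_i$ be the $i$th column of $G$, so that $\ip{g_i}{v}=v_i$.

(i) Here $g_i\in\C\setminus\{0\}$, so $\{t_i\le q_i\}$ has the form \eqref{half} for $i=1,\dots,k$. So has $\{t_t\le q_t\}$, and by \eqref{cone} the set $\{t_c\le q_c\}$ is an intersection of such halfspaces. Thus $W^*(E)=E$. Theorem \ref{main} gives $P_0(E'\setminus E)=0$ and the size constraint gives $P_0(E')\ge P_0(E)$. Hence the two regions agree up to a null set.

(ii) We use the standard device of two-point rearrangement. Say $G_{21}<0$. The reflection $Rv=v-2v_1g_1/G_{11}$ preserves $\ip{\cdot}{\cdot}$ and hence $P_0$. Put
\[
A=\{v\in E:v_1>0,\ Rv\notin E\},\qquad E'=(E\setminus A)\cup RA .
\]
For MinP-s, $E$ is a lower orthant whose corner has positive coordinates. The map $R$ increases the second coordinate of that corner. So $A$ contains all points of $E$ near the corner, and $P_0(A)>0$. The sets $RA$ and $E$ are disjoint, and $\ip{h}{Rv}=\ip{h}{v}-2v_1h_1/G_{11}$. By \eqref{lr},
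\[
P_h(E)-P_h(E')=P_h(A)-P_h(RA)=\int_A\{1-\exp(-2v_1h_1/G_{11})\}\,dP_h(v).
\]
This is zero when $h_1=0$ and positive when $h_1>0$. The boundary of $E'$ lies in finitely many hyperplanes, so by Lemma \ref{l:score} the test $\mathbf{1}(Z_T\notin E')$ has limiting acceptance region $E'$. These hyperplanes depend continuously on $G$, so the same is true if $G_T$ replaces $G$ in the test.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Annals of Mathematical Statistics} 26, 21--36.
\item Cavaliere, G., Lu, Z.-H., Rahbek, A. and Yang, Y. (2021). MinP score tests with an inequality constrained parameter space. arXiv:2107.06089.
\item Cohen, A. and Sackrowitz, H. B. (1998). Directional tests for one-sided alternatives in multivariate models. \emph{Annals of Statistics} 26, 2321--2338.
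\item Eaton, M. L. (1970). A complete class theorem for multidimensional one-sided alternatives. \emph{Annals of Mathematical Statistics} 41, 1884--1888.
\item Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lu, Z.-H. (2019). Extended MinP tests for global and multiple testing. arXiv:1911.04696.
\item Marden, J. I. (1982). Minimal complete classes of tests of hypotheses with multivariate one-sided alternatives. \emph{Annals of Statistics} 10, 962--970.
\item Owen, A. B. (2009). Karl Pearson's meta-analysis revisited. \emph{Annals of Statistics} 37, 3867--3892.
\item Silvapulle, M. J. and Sen, P. K. (2005). \emph{Constrained Statistical Inference}. Wiley.
\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. \emph{Annals of Mathematical Statistics} 27, 616--623.
\item Tsai, M.-T. (2024). Towards a unified theory for testing statistical hypothesis: Multinormal mean with nuisance covariance matrix. arXiv:2411.12532.
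\end{list}

\end{document}
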